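# Deep Transformers Need Not Amplify: A Constant Threshold for Worst-Case Parameter Perturbations at Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized Post-LN Transformer amplifies parameter perturbations, and the amplification grows with depth. We ask whether this is the unavoidable price of deep computation, and prove that it is not.

Take any next-token function on contexts of length at most $n$ that has a Boolean circuit of width $w$ and depth $L$. We construct a Post-LN Transformer for it with bounded spectral norms, width $O(w^{10})$ and depth $O((L+\log n)\log w)$. If an adversary perturbs all its parameters by $\delta$, measured in spectral norm for matrices, the output moves by $O(\delta)$ and no prediction changes. This holds for every $\delta$ below an absolute constant, independent of depth and width.

The main tool is a scheme for computing on encoded data while an adversary overwrites a constant fraction of the bits at every step. We also prove two limits. With standard layer norms, uniformly small residual branches exclude a constant threshold at large depth. Tolerating worst-case activation errors can require more than a constant factor in depth. We prove that the stable weights exist, not that training finds them.

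## 1 Introduction

Liu et al. (2020) attribute the difficulty of training Transformers to an *amplification effect*. For a randomly initialized model with $N$ sub-layers and an independent parameter perturbation, they estimate the squared output change as $\sum_i\beta_{i,i}^2C$. Here $\beta_{i,i}^2$ measures the dependency of sub-layer $i$ on its residual branch. The sum grows like $N$ for Post-LN and like $\log N$ for Pre-LN. They also observe that light dependency gives worse trained models.

Their method, Admin, therefore starts with light dependency and lets it grow during training. This leaves open *whether a Transformer can carry out a long computation and still be insensitive to its parameters*. Their estimate cannot decide this. Trained weights are not random, and optimizer updates are not independent of the weights.

We answer the question for worst-case perturbations. Every finite-context next-token function with a small circuit is computed by a polynomially larger Post-LN Transformer with bounded weights and **bounded amplification** (Theorem 2). Its predictions are constant on a spectral-norm ball whose radius is an absolute constant. The theorem applies to logarithmic-precision Transformers with tree-ordered sums, however sensitive they are (Corollary 1).

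The difficulty is that a perturbation of spectral norm $\delta$ can concentrate on about a $\delta^2$ fraction of the coordinates and overwrite them. Classical threshold theorems assume independent faults and do not cover this. We develop a scheme that survives a constant fraction of adversarial faults at every step, with logarithmic overhead in depth (Theorem 3). To our knowledge, this is also new for Boolean circuits with encoded inputs and outputs.

The overheads are polynomial but impractical, and the threshold is very small. We have not optimized either.

## 2 Preliminaries

**Transformer Architecture and Notation.** Let $D$ be the width, and write $\|v\|=|v|_2/\sqrt D$. Let $\mathsf N(v)$ be $v$ with its mean subtracted, rescaled to norm $1$. The input is a string $\sigma_1,\sigma_2,\dots$ of at most $n$ tokens from a finite vocabulary $\Sigma$. A Post-LN Transformer (Vaswani et al., 2017) computes, at position $t$,

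$$x_0^t=e(\sigma_t)+p(t),\qquad x_i^t=\gamma_i\odot\mathsf N\big(x_{i-1}^t+f_i(x_{i-1})^t\big)+\nu_i\quad(1\le i\le N).$$

Its prediction at $t$ is $\arg\max_\sigma\langle o(\sigma),x_N^t\rangle$.

**Attention and Feedforward Network.** Odd sub-layers use one head of causal attention:

$$f(x)^t=\sum_{s\le t}a_{ts}W^OW^Vx^s,\qquad a_{t\cdot}=\operatorname{softmax}_{s\le t}\big(\langle W^Qx^t,W^Kx^s\rangle/\sqrt D\big).$$

Even sub-layers use $f(x)^t=W^{(2)}\operatorname{ReLU}(W^{(1)}x^t+b^{(1)})+b^{(2)}$, with $4D$ hidden units.

**Perturbations.** For a parameter collection $W$, let $|W|$ be the largest of:

- the spectral norms of the matrices;
- the $\ell_\infty$ norms of the gains $\gamma_i$;
- the norms $\|\cdot\|$ of the biases and of the vectors $e(\sigma),p(t),o(\sigma)$.

A *$\delta$-perturbed run* uses any $W^*$ with $|W^*-W|\le\delta$. It may also add a *branch error* of norm at most $\delta$ to every branch output at every position. All these choices may depend on $W$ and on the input.

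The model *tolerates* $\delta$ if, on every input, every such run is well defined and makes the same predictions as the clean run. We require $|W|=O(1)$, so that tolerance cannot be obtained by scaling up the weights.

**Circuits.** Give each token a distinct nonzero label of $r=\lceil\log_2(|\Sigma|+1)\rceil$ bits. Write a context as $n$ blocks of $r$ bits, with zeros in the unused blocks. Circuits are layered and have fan-in two. The width counts the input level, so $w\ge nr$. We assume $w\ge2$.

## 3 Light Dependency

The usual remedy for amplification is to shrink the residual branches. With standard layer norms, this cannot give a constant threshold.

**Theorem 1.** *Let $D\ge3$, and suppose that the model makes at least two different predictions. Suppose that its last $k$ sub-layers have $\gamma=\mathbf 1$ and $\nu=0$, and that their branch outputs have norm at most $\beta$ whenever all their inputs have norm at most $2$. If $\delta=2\beta+\pi/k\le1$, then some perturbation of size at most $\delta$ of the layer norm biases changes a prediction.*

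The proof is in Appendix A. A weak branch cannot push back against a disturbance that is repeated in every layer.

Replication does not help either. If $w$ bits share a $\pm1$ vector equally, then two states that differ in one bit are at distance $2/\sqrt w$, however many copies are stored. A one-hot representation has constant distance, but needs width $2^w$. Giving each bit its own padding token also gives constant distance, but changes the input. We use no padding and no chain of thought.

## 4 Stability from Error Correction

### 4.1 A Threshold Independent of Depth and Width

**Theorem 2 (main result).** *There are absolute constants $K,C,\delta_0>0$ with the following property. Let $\Phi:\Sigma^{\le n}\to\Sigma$ have a circuit of width $w$ and depth $L$. Then some Post-LN Transformer with*

$$|W|\le K,\qquad D=O(w^{10}),\qquad N=O\big((L+\log n)\log w\big)$$

*predicts $\Phi(\sigma_1,\dots,\sigma_t)$ at every position $t$ of every input, and tolerates $\delta_0$. Moreover, for every $\delta\le\delta_0$, the output $x_N^*$ of every $\delta$-perturbed run satisfies*

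$$\max_t\|x_N^{*t}-x_N^t\|\le C\delta .$$

The proof is in Appendix C. Every feedforward sub-layer of the construction has dependency $\operatorname{Var}[f(x)]/\operatorname{Var}[x+f(x)]\ge2$, with variances taken over coordinates. The dependencies thus sum to $\Omega(N)$, while the squared output change is $O(\delta^2)$. The relation that Liu et al. find at initialization does not extend to all weights.

**Corollary 1.** *Consider a causal Transformer with $N_0$ sub-layers, arbitrary weights and any placement of layer norms. Suppose that its context length, vocabulary size and dimensions are at most $s$. Suppose also that it computes with $O(\log s)$-bit numbers and accumulates sums in balanced trees. Then a model with the guarantees of Theorem 2, of width $s^{O(1)}$ and depth $O(N_0\log^3s)$, makes the same predictions.*

### 4.2 Computing under Worst-Case Errors

A map $g:\mathbb F_2^m\to\mathbb F_2^m$ is *$q$-local* if each output reads at most $q$ inputs and each input is read by at most $q$ outputs. For a word $y$ and a set $B$ of coordinates, define

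$$g[y,B]=\{j:\ g_j(y')\ne g_j(y)\text{ for some }y'\text{ that agrees with }y\text{ outside }B\}.$$

We call $g$ *$(\alpha,\lambda)$-contracting at $y$* if $|g[y,B]|\le\lambda|B|$ whenever $|B|\le\alpha m$. A map is *quadratic* if each output has degree at most two over $\mathbb F_2$. Every level of a circuit is quadratic.

**Theorem 3.** *There is an absolute $\alpha>0$ such that, for every $\lambda>0$, the following holds with some $q=q(\lambda)$. Let $w$ be a power of two and $m=2^{10}w^{10}$. There is a linear encoding $\mathrm{Enc}:(\mathbb F_2^w)^4\to\mathbb F_2^m$ with two properties.*

1. *Up to the order of coordinates, $\mathrm{Enc}(z^1,\dots,z^4)=(\chi(z^1),\dots,\chi(z^4))$. For $u\ne u'$, the words $\chi(u)$ and $\chi(u')$ differ in more than $\alpha m$ places.*
2. *For every quadratic $Q:\mathbb F_2^{4w}\to\mathbb F_2^{4w}$, there are $\log_2w+4$ maps, each $q$-local, whose composition sends $\mathrm{Enc}(z)$ to $\mathrm{Enc}(Q(z))$ for all $z$. Each map is $(\alpha,\lambda)$-contracting at the word that it receives.*

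The proof, in Appendix B, uses two ideas.

**Nesting.** Encode the two halves of the message recursively, then apply a systematic expander code to their concatenation. The encoding of either half is then a constant fraction of the whole codeword. Every level has its own local error reduction, with the same constants.

**Folding.** A quadratic map is a contraction of $z\otimes z$ with a fixed tensor. A contraction can be carried out one index bit at a time, by adding diagonal blocks. Nesting makes each such addition local on the encoded tensor. There are never more than six tensor factors, so the tolerated error fraction stays constant.

**Corollary 2.** *Every circuit of width $w$ and depth $L$ can be simulated by a circuit of width $O(w^{10})$ and depth $O(L\log w)$, on inputs and outputs in a linear code that depends only on $w$. The output remains uniquely decodable when an adversary overwrites a sufficiently small absolute constant fraction of the gates on every level.*

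### 4.3 From Local Maps to Post-LN Layers

The residual stream stores codewords as signs. Attention gathers the context by matching encoded positions.

A continuous layer cannot round every damaged coordinate to a bit. This is why $g[y,B]$ ranges over all values on $B$. A min–max extension of $g$ is then exact outside $g[y,B]$, even when the coordinates in $B$ take fractional values. Once the state is clipped to $[-1,1]$, sparse errors affect layer norm only at second order.

## 5 The Cost of Stability

A one-layer Transformer of constant width computes the majority of $n$ bits, for odd $n$, by uniform attention. A tolerant one needs growing depth.

**Theorem 4.** *Fix $K,\delta>0$. Suppose that a Transformer as in Section 2, of any width and with $|W|\le K$, computes the majority of $n$ bits and tolerates $\delta$. Then $N=\Omega\big(\sqrt{\log n/\log\log n}\big)$.*

Hence the polylogarithmic factor in Corollary 1 cannot be replaced by a constant. The proof, in Appendix D, uses branch errors. We do not claim this bound for parameter perturbations alone.

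## 6 Related Work

**Transformer Stability.** Admin (Liu et al., 2020) and DeepNorm (Wang et al., 2022) control amplification by rescaling residual connections. Emadi (2026) studies layerwise Lipschitz bounds. Hahn and Rofin (2024) show that Transformers of fixed size need sharp minima to compute sensitive functions.

The closest construction is that of Wei, Chen and Ma (2022). They add correction layers to simulations of circuits and Turing machines, and obtain worst-case margins that shrink with the size of the computation. Our threshold does not shrink.

**Fault-Tolerant Networks.** Von Neumann (1956) and Pippenger (1985) treat independent gate faults. Zlokapa et al. (2024) establish a threshold for neurons with random noise. McCourt, Fiete and Chuang (2026) give empirical evidence that Transformers trained under faults do better than repetition would predict. Our perturbations are adversarial.

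**Adversarial Faults in Circuits.** Gál and Szegedy (1995) introduced a constant fraction of adversarial faults per level, and treated symmetric functions in a relaxed sense. Spielman (1996) studied computation on encoded inputs and outputs. Chilappagari and Vasić (2007) obtained storage under a constant fraction of adversarial faults.

Anshu, Breuckmann and Nguyen (2024) connect adversarial fault tolerance to quantum PCPs. As we recall it, recent work of Breuckmann, Golowich and Vazirani (2026) tolerates an almost-linear number of faults per step in the harder quantum setting. Corollary 2 is classical and tolerates a linear number.

**Borrowed Tools.** Lemma 1 is the expander argument of Sipser and Spielman (1996), applied to Gallager's codes. Folding is related to sum-check and to its tensor-code form (Meir, 2013). Kumar and Mon (2024) nest codes for relaxed local correction. The min–max extension is the hazard-free construction of Huffman (1957). Corollary 1 follows the circuit view of Merrill and Sabharwal (2023). Theorem 4 adapts the hard-attention simulation of Hao, Angluin and Frank (2022).

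## 7 Conclusion

Depth and heavy residual dependency do not force amplification. At polynomial cost, any finite-context circuit computation fits into a bounded-weight Post-LN Transformer that tolerates worst-case perturbations of constant size. In the construction, the strong residual branches are what removes the errors.

Two questions remain open. One is whether near-linear width suffices at the same depth. The other is whether training can find such weights.

## References

- Anshu, Breuckmann, Nguyen (2024). Circuit-to-Hamiltonian from tensor networks and fault tolerance. STOC.
- Boppana (1997). The average sensitivity of bounded-depth circuits. Inf. Process. Lett.
- Breuckmann, Golowich, Vazirani (2026). Fault-tolerant quantum computation with adversarial errors. Preprint, cited from memory.
- Chilappagari, Vasić (2007). Fault tolerant memories based on expander graphs. ITW.
- Emadi (2026). Exact attention sensitivity and the geometry of Transformer stability. arXiv:2602.18849.
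- Gál, Szegedy (1995). Fault tolerant circuits and probabilistically checkable proofs. Structure in Complexity Theory.
- Hahn, Rofin (2024). Why are sensitive functions hard for Transformers? ACL.
- Hao, Angluin, Frank (2022). Formal language recognition by hard attention Transformers. TACL.
- Huffman (1957). The design and use of hazard-free switching networks. JACM.
- Kumar, Mon (2024). Relaxed local correctability from local testing. STOC.
- Liu, Liu, Gao, Chen, Han (2020). Understanding the difficulty of training Transformers. EMNLP.
- McCourt, Fiete, Chuang (2026). Fault-tolerant foundation models. arXiv:2610.10311.
- Meir (2013). IP = PSPACE using error-correcting codes. SIAM J. Comput.
- Merrill, Sabharwal (2023). The parallelism tradeoff. TACL.
- Pippenger (1985). On networks of noisy gates. FOCS.
- Sipser, Spielman (1996). Expander codes. IEEE Trans. Inf. Theory.
- Spielman (1996). Highly fault-tolerant parallel computation. FOCS.
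- Vaswani et al. (2017). Attention is all you need. NeurIPS.
- von Neumann (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. Automata Studies.
- Wang et al. (2022). DeepNet: Scaling Transformers to 1,000 layers. Preprint.
- Wei, Chen, Ma (2022). Statistically meaningful approximation. NeurIPS.
- Zlokapa et al. (2024). Fault-tolerant neural networks from biological error correction codes. Phys. Rev. E.

# Appendices

## A Proof of Theorem 1

Fix an input and a position. Let $v$ be a clean final state that gives a different prediction. It lies on the sphere of centered unit vectors, which is connected because $D\ge3$.

Choose the last $k$ biases in order. Given the normalized vector $u_i$ at the fixed position, choose $\nu_i$ so that $u_i+\nu_i$ is obtained by moving $u_i$ along the sphere toward $v$ by angle $\delta$, stopping if it reaches $v$. Then $\|\nu_i\|\le\delta$, and the states at all positions have norm at most $2$.

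Each subsequent branch turns the state by at most $\arcsin\beta\le2\beta$. After the first bias, the angle to $v$ is at most $\pi-\pi/k$. Each further sub-layer reduces it by at least $\pi/k$ or makes it zero. The final state is therefore $v$. ∎

## B Proof of Theorem 3

Write $\mu(B)$ for the density of a set of coordinates. The set $g[y,B]$ is monotone in $B$, and

$$(g'\circ g)[y,B]\subseteq g'\big[g(y),\,g[y,B]\big].\tag{1}$$

If $g$ is $q$-local, then $|g[y,B]|\le q|B|$.

An *$(\alpha,\lambda)$-cleaner* for a code is a map that fixes every codeword and is $(\alpha,\lambda)$-contracting at each of them. For $\lambda<1$, we use four facts.

- Subcodes inherit cleaners.
- By (1), iterating a $q$-local cleaner $k$ times gives a $q^k$-local $(\alpha,\lambda^k)$-cleaner.
- A direct sum of at most four copies of the code has an $(\alpha/4,\lambda)$-cleaner of the same locality.
- The code has relative distance greater than $\alpha$. Indeed, if codewords $y,y'$ differ exactly on $B$, then a cleaner $g$ has $g[y,B]\supseteq B$.

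### B.1 Expander Codes

**Lemma 1.** *For every power of two $\ell\ge2$, there is a linear map $\mathrm{Sys}_\ell:\mathbb F_2^{\ell/2}\to\mathbb F_2^\ell$ whose first $\ell/2$ outputs equal its input, and whose image has a $2^{11}$-local $(2^{-51},1/2)$-cleaner. The repetition code of length $\ell$ also has such a cleaner.*

*Proof.* If $\ell<2^{51}$, the only admissible $B$ is empty, and the identity cleans any code. Assume $\ell\ge2^{51}$.

Choose 32 independent uniform partitions of the coordinates into blocks of size 64. Fix a set $S$ of size $s\le2^{-50}\ell$, and place its elements one at a time in each partition. A *collision* is a placement into a block that already contains an element of $S$. Each of the $32s$ placements collides with conditional probability at most $128s/\ell$. The probability that some $S$ of size $s$ has at least $2s$ collisions is at most

$$(e\ell/s)^s\,2^{32s}(128s/\ell)^{2s}\le(2^{48}s/\ell)^s\le4^{-s}.$$

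These bounds sum to less than one, so we can fix partitions for which no such set exists. For every $S$ in this size range, at most $4|S|$ incidences between elements of $S$ and blocks then involve a block that meets $S$ at least twice.

Require even parity on every block. These are $\ell/2$ constraints. Take a subcode of dimension $\ell/2$, and reorder the coordinates to make it systematic.

Each block containing a coordinate $v$ votes for the parity of its other elements. The cleaner assigns to $v$ the majority of its 32 votes, breaking ties arbitrarily. For the repetition code, a block instead votes for the value of the element that follows $v$ in a fixed cyclic order. Both maps fix codewords and are $2^{11}$-local.

Let $0<|B|\le2^{-51}\ell$. Let $U$ be the set of $v$ for which at least 16 of the blocks containing $v$ meet $B\setminus\{v\}$. Outputs outside $U$ are correct whatever the values on $B$.

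Choose $U'\subseteq U$ of size $\min(|U|,|B|)$, and apply the incidence bound to $S=B\cup U'$. It gives $16|U'|\le4|S|\le8|B|$. Hence $|U|\le|B|/2$. ∎

### B.2 Tensor Products

**Lemma 2.** *If two linear codes have $q$-local $(\alpha,\lambda)$-cleaners with $\alpha,\lambda\le1$, then their tensor product has a $q^2$-local $(\alpha^2/2,\,4\lambda/\alpha)$-cleaner.*

*Proof.* View a codeword as a matrix. Clean all rows, then all columns. Let $b=\mu(B)\le\alpha^2/2$.

Let $H$ be the union of the rows in which $B$ has density above $\alpha$. Then $\mu(H)\le b/\alpha\le\alpha/2$. After the row step, the affected coordinates lie in $H\cup H'$, where $\mu(H')\le\lambda b$.

If $H\cup H'$ has density above $\alpha$ in a column, then $H'$ has density above $\alpha/2$ in that column. Such columns form a fraction at most $2\lambda b/\alpha$. After cleaning, the other columns contribute density at most $\lambda(b/\alpha+\lambda b)\le2\lambda b/\alpha$. Now apply (1). ∎

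Before each use of Lemma 2, we can iterate the cleaners until $\lambda\le\alpha/8$. Consequently there is an absolute $\alpha>0$ with the following property.

> **(P)** Take at most six codes, each a direct sum of at most four copies of a subcode of a code from Lemma 1, or of a code of length one. For every $\lambda>0$, their tensor product has an $(\alpha,\lambda)$-cleaner whose locality depends only on $\lambda$.

### B.3 Nesting

Let $w=2^J$ and $h=J+2$. Define injective linear maps $E_j:\mathbb F_2^{2^j}\to\mathbb F_2^{\ell_j}$ by $E_0=\mathrm{id}$ and

$$E_j(z',z'')=\begin{cases}\mathrm{Sys}_{4^j}\big(E_{j-1}z',\,E_{j-1}z''\big),&1\le j\le J,\\ \big(E_{j-1}z',\,E_{j-1}z''\big),&j=J+1,\ J+2.\end{cases}$$

Thus $\ell_j/\ell_{j-1}\in\{2,4\}$, $\ell_h=4w^2$ and $m=\ell_h^5$. The image of every $E_j$ is an admissible factor in (P).

For $a\in\{0,1\}$, let $P_a$ select half $a$ of a message. Since $\mathrm{Sys}$ is systematic, at each level there are coordinate projections $\pi_0,\pi_1$ onto disjoint sets such that

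$$\pi_aE_j=E_{j-1}P_a.\tag{2}$$

For a word $Y$ whose length divides $m$, let $\overline Y$ be $Y$ repeated to length $m$. Define $\mathrm{Enc}(z)=\overline{E_hz}$. This has the four-register form in part 1. By (P), its relative distance exceeds $\alpha$. Comparing two messages that differ in only one register proves part 1.

### B.4 Folding

Since $z_i^2=z_i$, we can write

$$Q(z)_o=Q(0)_o+\sum_{i,k}z_iz_kT_{iko}.$$

Index the message coordinates by bit strings. Put $Z_h=z\otimes z\otimes T$, and for $j=h,\dots,1$ put

$$Z_{j-1}=\sum_{a,b\in\{0,1\}}(P_a\otimes P_b\otimes P_a\otimes P_b\otimes I)Z_j .$$

Each step equates and sums over the leading bits of the first and third indices, and likewise of the second and fourth. Therefore $Z_0=Q(z)-Q(0)$.

Let $Y_j=(E_j^{\otimes4}\otimes E_h)Z_j$. We pass through the words

$$\mathrm{Enc}(z)\to\overline{Y_h}\to\overline{Y_{h-1}}\to\dots\to\overline{Y_0}\to\mathrm{Enc}(Q(z)).$$

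Each of these $h+2$ transitions is given by a 256-local map that does not depend on $z$, as we now check.

*First transition.* Index $\mathrm{Enc}(z)$ by $(s_1,\dots,s_5)\in[\ell_h]^5$, so that its entry is $(E_hz)_{s_5}$. We have

$$Y_h[s_1,\dots,s_5]=(E_hz)_{s_1}\,(E_hz)_{s_2}\,(E_h^{\otimes3}T)_{s_3s_4s_5}.$$

The last factor is a constant. Read the first two at the indices obtained by swapping $s_5$ with $s_1$ and with $s_2$. Both swaps are bijections, so the map is 2-local.

*Middle transitions.* By (2),

$$Y_{j-1}=\sum_{a,b}(\pi_a\otimes\pi_b\otimes\pi_a\otimes\pi_b\otimes I)Y_j .$$

Let each copy of $Y_j$ produce $(\ell_j/\ell_{j-1})^4\le256$ copies of $Y_{j-1}$. Each output reads four inputs, and each input is read at most 256 times.

*Last transition.* Add the constant word $\mathrm{Enc}(Q(0))$.

Every word in the chain lies in a tensor product of at most five codes $\operatorname{im}E_j$ and one repetition code. Precede each transition by an $(\alpha,\lambda/256)$-cleaner from (P). By (1), the composite is $(\alpha,\lambda)$-contracting. Its locality depends only on $\lambda$. ∎

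*Proof of Corollary 2.* Round $w$ up to a power of two, and apply Theorem 3 with $\lambda=1/2$ to each circuit level. Compute every output of a local map by its own constant-size formula. This takes $O(1)$ levels of $O(m)$ gates.

An $\varepsilon$ fraction of faults on each level touches $O(\varepsilon m)$ formulas. The error density therefore obeys $b'\le b/2+O(\varepsilon)$. For a small absolute $\varepsilon$, it stays at most $\alpha/2$, which is below half the distance. ∎

## C Proof of Theorem 2

Fix $\lambda=1200^{-2}$ in Theorem 3, so that $q$ is an absolute constant. All constants in this appendix are absolute. We may assume that $w$ is a sufficiently large power of two.

### C.1 The Program

Each position holds four $w$-bit registers: *data*, *inbox*, *key* and *query*. Let $u_t$ be the $t$-th unit vector. Position $t$ starts with the label of $\sigma_t$ in data, with $u_t$ in key, and with zeros elsewhere.

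A *fetch* copies, into an empty inbox, the data of the position whose key equals the query. All positions run the following program.

1. Move the label to block $t$ of data, and set query to $u_{\max(1,t-1)}$.
2. For $j=0,\dots,\lceil\log_2n\rceil-1$, first fetch. Then replace data by the bitwise OR of data and inbox, clear the inbox, and set query to $u_{\max(1,t-2^{j+1})}$.
3. Apply the $L$ circuit levels to data. Move the output label to the first $r$ bits, and clear the rest of data.

After round $j$, position $t$ holds exactly the blocks with positive index in $(t-2^{j+1},t]$. The program therefore ends with the label of $\Phi(\sigma_1,\dots,\sigma_t)$.

Apart from the fetches, the program consists of $L+O(\log n)+2$ quadratic maps that do not depend on $t$. Indeed, moving the label multiplies key bits by data bits, each query is linear in the key, and OR has degree two. Replace each quadratic map by the local maps of Theorem 3.

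Let $D=2\kappa m$, where the constant integer $\kappa$ is fixed in Section C.3. Represent $y\in\mathbb F_2^m$ by

$$\widehat y=(v,-v),\qquad v=\big((-1)^{y_1},\dots,(-1)^{y_m},1,\dots,1\big)\in\mathbb R^{\kappa m}.$$

This vector is centered and has norm $1$. Let $e(\sigma)$ supply the data coordinates of the initial encoded state, and let $p(t)$ supply all the other coordinates. Put $o(\sigma)=e(\sigma)$, $\gamma_i=\mathbf1$ and $\nu_i=0$.

We use two estimates repeatedly. Perturbing $\gamma$ and $\nu$ changes a normalized vector by at most $2\delta$. Also, if $v$ is centered and $\|v'-v\|<\|v\|$, then

$$\|\mathsf N(v')-\mathsf N(v)\|\le2\|v'-v\|/\|v\|.\tag{3}$$

Say that $x$ is *$\varepsilon$-near* $y$ if $x=\widehat y+\xi+\xi'$ with $\|\xi\|\le\varepsilon$ and $|\xi'|_\infty\le1/4$.

### C.2 Attention Analysis

**Lemma 3.** *One attention sub-layer with bounded weights implements either the identity or a fetch, in the following sense. Suppose that $\|x^t-\widehat{y^t}\|\le\varepsilon$ for all $t$, where the $y^t$ are the correct words. If $\varepsilon$ and $\delta$ are below an absolute constant, then in every $\delta$-perturbed run each output is $25(\varepsilon+\delta)$-near the correct next word.*

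*Proof.* For the identity, set all four matrices to zero. The perturbed attention output has norm at most $2\delta^2$, and (3) gives the claim.

For a fetch, let $W^Q$ and $W^K$ send the query and key registers to the same $m/4$ coordinates. Let $W^V$ write "data minus inbox" into the inbox coordinates, and its negative into their mirror image. Let $W^O=I$. All four spectral norms are at most $2$.

By part 1 of Theorem 3, the ideal logit of the intended position exceeds every other by $2\alpha m/\sqrt D=\Omega(\sqrt D)$. The actual logits differ from the ideal ones by $O((\varepsilon+\delta)\sqrt D)$. The actual attention weights $a^*_{ts}$ therefore give the other positions total mass at most $ne^{-\Omega(\sqrt D)}$. This is at most $1/20$, because $n\le w$ and $w$ is large.

Consider

$$v=\widehat{y^t}+\sum_sa^*_{ts}W^V\widehat{y^s}.$$

An empty inbox is represented by all ones. The inbox of $v$ is thus the weighted average of the data registers. It follows that $v$ is centered, has entries in $[-1,1]$, and is within $1/10$ of the target in every coordinate. Hence $\|v\|\ge0.9$, and $\mathsf N(v)$ is within $1/4$ of the target in every coordinate.

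The vector that actually enters the layer norm is within $3\varepsilon+9\delta$ of $v$. By (3), the output is within $2(3\varepsilon+9\delta)/0.9+2\delta\le25(\varepsilon+\delta)$ of $\mathsf N(v)$. ∎

### C.3 Feedforward Analysis

**Lemma 4.** *For every $q$-local $g$, there is a block of $O(1)$ sub-layers with bounded weights, beginning and ending with a feedforward sub-layer, that has the following property. Suppose that $g$ is $(\alpha,\lambda)$-contracting at $y$, and that the input at a position is $\varepsilon$-near $y$. If $\varepsilon$ and $\delta$ are below an absolute constant, then the output $x'$ at that position in every $\delta$-perturbed run satisfies*

$$\|x'-\widehat{g(y)}\|\le12\sqrt\lambda\,\varepsilon+C_1(\varepsilon^2+\delta).$$

*Proof.* **Extension.** Write bits as signs. A subcube $S$ of the inputs read by $g_j$ fixes some coordinates $k$ to signs $S_k$. Define

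$$\tilde g_j(u)=\max_{S\subseteq g_j^{-1}(1)}\ \min_{k\text{ fixed by }S}S_ku_k ,$$

with $\max\emptyset=-1$ and $\min\emptyset=1$.

Suppose that $u\in[-1,1]^m$ agrees with $y$ outside $B$, and let $j\notin g[y,B]$. We claim that $\tilde g_j(u)=g_j(y)$. The function $g_j$ is constant on the subcube obtained from $y$ by freeing the coordinates in $B$. If the constant is $1$, this subcube contributes $1$ to the maximum. If it is $-1$, every $S\subseteq g_j^{-1}(1)$ conflicts with $y$ at a coordinate outside $B$, and so contributes $-1$.

**Layers.** Let the first level clip $2x_k$ to $[-1,1]$, for each $k\le m$. Let the later levels evaluate all the $\tilde g_j$ side by side, using constants, copies, negations and two-input minima and maxima. Pad to a constant even number $d$ of levels, with the outputs in the first $m$ coordinates.

Choose $\kappa$ so that every level fits in the first $\kappa m/2$ coordinates. Level $a$ sets the unused coordinates of the first half to $(-1)^a$, and mirrors the first half into the second. This gives maps $G_1,\dots,G_d:\mathbb R^D\to\mathbb R^D$.

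Implement level $a$ with the branch $f=G_a-\mathrm{id}$. Writing $t_+=\operatorname{ReLU}(t)$, we use

$$t=t_+-(-t)_+,\qquad \operatorname{clip}(2t)=(2t+1)_+-(2t-1)_+-1,$$

$$\max(s,t)=s+(t-s)_+,\qquad \min(s,t)=s-(s-t)_+ .$$

At most $3D$ hidden units are needed. All entries are $O(1)$, and every row and column has $O(1)$ nonzero entries. The spectral norms and the Lipschitz constants of the $G_a$ are therefore $O(1)$. Between levels, insert attention sub-layers with zero weights.

**Errors without normalization.** Write the input as $x=\widehat y+\xi+\xi'$, and put $v_a=G_a\circ\dots\circ G_1(x)$. Let $B=\{k\le m:|\xi_k|>1/4\}$. Then $|B|\le16\varepsilon^2D\le\alpha m$ for small $\varepsilon$.

Clipping is exact outside $B$. By the claim, $v_d$ differs from $\widehat{g(y)}$ in at most $2\lambda|B|$ coordinates, by at most $2$ in each. Thus

$$\|v_d-\widehat{g(y)}\|^2\le8\lambda|B|/D\le128\lambda\varepsilon^2 .\tag{4}$$

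**Normalization and perturbations.** Each $v_a$ is centered and has entries in $[-1,1]$. All but $O(|B|)$ of its entries are $\pm1$. Hence

$$\|\mathsf N(v_a)-v_a\|=1-\|v_a\|=O(\varepsilon^2).$$

All inputs have norm at most $2$, so the perturbation changes each branch output by $O(\delta)$. Now induct over the $O(1)$ sub-layers, using (3) and the Lipschitz bounds. The actual state after level $a$ is within $O(\varepsilon^2+\delta)$ of $v_a$. Combining this with (4) proves the lemma. ∎

### C.4 Assembling the Model

Use one block from Lemma 4 for each local map of the program. Precede each block by a sub-layer from Lemma 3, which is a fetch where the program requires one and the identity otherwise. The width, depth and norm bounds follow.

Let $\varepsilon$ be the largest error over all positions before one such pair, and let $\varepsilon'$ be the largest error after it. Since $12\sqrt\lambda\cdot25=1/4$, the lemmas give

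$$\varepsilon'\le\tfrac14(\varepsilon+\delta)+625C_1(\varepsilon+\delta)^2+C_1\delta\le\tfrac12(\varepsilon+\delta)+C_1\delta$$

whenever $\varepsilon+\delta$ is below an absolute constant.

The embedding error is at most $2\delta$. For a small enough absolute $\delta_0$ and every $\delta\le\delta_0$, induction gives $\varepsilon\le(2C_1+2)\delta$ after every pair. Taking $\delta=0$ shows that the clean output is exactly the representation of the correct word. This proves $\|x_N^{*t}-x_N^t\|\le C\delta$.

By part 1 of Theorem 3, the clean logit of the correct token exceeds every other by $\Omega(D)$. The perturbation changes each logit by $O(\delta D)$. After decreasing $\delta_0$ if necessary, no prediction changes.

Finally, in the clean run every feedforward sub-layer reverses the sign of the permanently unused coordinates, which are half of all coordinates. Its centered branch output has magnitude at least $2$ there, while $x+f(x)$ is a centered sign vector. Its dependency is therefore at least $2$. ∎

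*Proof of Corollary 1.* A scalar operation reads $O(\log s)$ bits, so a lookup circuit of size $s^{O(1)}$ and depth $O(\log s)$ computes it. One sub-layer uses $s^{O(1)}$ operations, with $O(\log s)$ on any path. The same bounds hold for the embedding, for selecting the last occupied position, and for the final argmax. Apply Theorem 2 with $w=s^{O(1)}$ and $L=O(N_0\log^2s)$. ∎

## D Proof of Theorem 4

The *average sensitivity* of a Boolean function is the expected number of bits of a uniform input whose flip changes its value. We use the following theorem of Boppana (1997): an AND/OR/NOT circuit with unbounded fan-in, size $S$ and depth $d$ has average sensitivity at most $(O(\log S))^{d-1}$. We may assume that $N\le\log n$.

**Sampling.** States have norm at most $2K$, so attention values have norm at most $2K^3$. Replace every attention average by the mean of $k$ independent samples from its attention distribution. The expected error is at most $2K^3/\sqrt k$.

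By the bounded differences inequality and a union bound, some $k=O_{K,\delta}(\log n)$ makes all the errors at most $\delta$ with probability at least $1-1/n$. On that event the sampled run is a $\delta$-perturbed run, so its prediction is correct.

Draw each sample by adding independent Gumbel variables to the logits and taking the maximum. By averaging, we can fix these variables so that the resulting deterministic model is correct on a $1-1/n$ fraction of the inputs. Break ties by position, and let $\mathsf N$ be zero on constant vectors. Majority has average sensitivity $\Omega(\sqrt n)$. Changing a $1/n$ fraction of its values changes this by at most $2$.

**Circuit.** Define the *trace* of a position recursively. Initially it is the pair (position, input bit). An attention sub-layer appends the traces of the $k$ selected positions, and a feedforward sub-layer leaves the trace unchanged. At a given sub-layer, the trace determines both the position and its state. There are at most $R=(2n)^{(k+1)^N}$ possible traces per sub-layer.

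Use one gate for each possible trace, indicating whether it occurs. A trace $(\tau_0,\dots,\tau_k)$ that respects the causal mask occurs exactly when two conditions hold:

- all the $\tau_a$ occurred at the previous sub-layer;
- for each $a\ge1$, no trace occurred there that would beat $\tau_a$ in sample $a$, given the query determined by $\tau_0$.

This is a single AND of earlier gates and their negations. A final OR gives the prediction. The circuit has depth at most $N+1$ and size $O(NR)$.

Boppana's theorem now gives

$$\Omega(\sqrt n)\le\big(O((k+1)^N\log n)\big)^N=(\log n)^{O(N^2)}.$$

Taking logarithms proves the theorem. ∎
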